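\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{mathtools,amsmath,amssymb,amsthm}
\usepackage{fullpage}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\M}{\langle M\rangle}
\newcommand{\ns}{\mathsf{s}}
\newcommand{\na}{\mathsf{a}}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\tr}{tr}

\title{Undecidability of the size and shape of attractors of\\ stable switched affine systems in dimension three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stable discrete-time switched affine system has a minimal compact forward invariant set $K_\infty$, which invariance certificates enclose from outside. We show that two basic exact questions on this set are undecidable in $\R^3$, even for a known rational model whose matrices are invertible and of arbitrarily small norm. First, no algorithm decides whether $K_\infty$ lies in the closed unit ball. This holds for one fixed system in which a single affine term is the input. Second, with the number of modes part of the input, no algorithm decides whether the convex hull of $K_\infty$ is a polytope. The first result rests on a proof that reachability is undecidable for nondeterministic finite automata acting by affine maps on \emph{one} rational number. The same construction makes emptiness undecidable for probabilistic automata with four states and a non-strict cutpoint, or five states and a strict one. The planar case is left open.
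\end{abstract}

\section{Introduction}
Switching among affine maps gives rise to systems of the form
\begin{equation}\label{eq:sys}
x(k+1)=A_{\sigma(k)}x(k)+b_{\sigma(k)},
\end{equation}
where $x(k)\in\R^n$ and $\sigma:\N\to\{1,\dots,M\}$ is arbitrary. The modes generally have different equilibria, so stability refers to a set. If the joint spectral radius (JSR) of $\cA\coloneqq\{A_1,\dots,A_M\}$ is less than $1$, all trajectories approach a minimal compact forward invariant set $K_\infty$. Approximations of this set and of its convex hull are constructed in~\cite{Kou05,Ath17}.

Della Rossa, Wang, Egidio and Jungers~\cite{DWEJ}, building on~\cite{Ken19}, certify stability of an unknown system~\eqref{eq:sys} and enclose $K_\infty$ in an ellipsoid, using transitions sampled on a sphere of radius $R$. The sphere has to surround $K_\infty$, while a large sphere yields a loose enclosure. The best radius is therefore governed by
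\[
R^\star\coloneqq\max_{x\in K_\infty}|x|,
\]
and the difficulty of choosing $R$ is raised in~\cite[Remark 4]{DWEJ}. The same paper identifies $\co(K_\infty)$ as the smallest convex set that such a method could return. Two questions follow, and both come before any issue of sampling. Can one tell whether a given radius is at least $R^\star$? Can one tell whether $\co(K_\infty)$ is described by finitely many vertices?

Several negative results are known in this area. Whether the JSR is at most $1$ is undecidable~\cite{BT00}, but here stability is granted in advance. It is undecidable whether a planar affine attractor meets a given segment~\cite{Dube93}, and whether a graph-directed one has empty interior~\cite{JK14}. These properties depend on the fine structure of the attractor, whereas our questions depend only on its convex hull. The closest results concern probabilistic automata, since an automaton with $d$ states and positive transition matrices is a stable system~\eqref{eq:sys} in dimension $d-1$. The number of states needed to make their emptiness problem undecidable was lowered in~\cite{BC03,Hir07}. The best bound we know is due to Rote~\cite{Rote24}: seven states, or six if the states carry rational output values, that is, dimension five. On the positive side, Kirat and Kocyigit~\cite{KK15} bound the number of steps needed to decide whether $\co(K_\infty)$ is a polytope when all the $A_i$ are equal.

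In this article we answer both questions negatively in dimension three, for rational systems with invertible and arbitrarily contractive modes. Theorem~\ref{thm:ball} shows that $R^\star\le1$ is undecidable when $b_1$ is the only input. Theorem~\ref{thm:poly} shows that it is undecidable whether $\co(K_\infty)$ is a polytope when the whole system, including $M$, is the input.

The reductions in~\cite{BC03,Hir07,Rote24} store two words in two numbers $x,y$ and evaluate $(x-y)^2$, which takes the five coordinates $x,y,x^2,xy,y^2$. We keep the squaring, but we store the entire computation in one rational number (Theorem~\ref{thm:aut}). For comparison, reachability under affine maps is undecidable on $\Q^2$~\cite{BP08}. For one register with finite control it is decidable over $\Z$~\cite{FGH13}, and so is membership in rational subsets of the group generated by $t\mapsto t+1$ and $t\mapsto qt$, for an integer $q\geq2$~\cite{CCZ20}. We know of no earlier undecidability proof for one rational register. As further consequences, we lower the number of states for probabilistic automata (Corollary~\ref{cor:pfa}), and we exhibit a system with $R^\star\le1$ for which no semialgebraic invariant set certifies this bound.

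\textbf{Notation:} We write $\M\coloneqq\{1,\dots,M\}$. The Euclidean norm is $|\cdot|$, the induced matrix norm is $\|\cdot\|$, and $\B$ is the closed unit ball. The convex hull is $\co(\cdot)$, the JSR is $\rho(\cA)$, and $\preceq$ is the semidefinite order. For a prime $p$ and $u\in\Q\setminus\{0\}$, $v_p(u)$ is the exponent of $p$ in $u$. The two classical undecidability results that we use are recalled in Appendix~\ref{app:machines}.

\section{PRELIMINARIES ON INVARIANT SETS}
Let $f_i(x)\coloneqq A_ix+b_i$ and $F(C)\coloneqq\bigcup_{i\in\M}f_i(C)$.

\begin{defn}
A set $C\subseteq\R^n$ is \emph{forward invariant} if $F(C)\subseteq C$. The \emph{orbit} of $x$ is the set of images of $x$ under all finite compositions of the $f_i$.
\end{defn}

If $\rho(\cA)<1$, the $f_i$ are contractions in a common norm~\cite[Proposition 1.4]{Jung09}. The following facts are then standard consequences of the contraction principle; see~\cite{Hut81} and~\cite[Lemmas 1 and 2]{DWEJ}.

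\begin{lemma}\label{lem:K}
Suppose that $\rho(\cA)<1$. For $\sigma=(\sigma_0,\sigma_1,\dots)\in\M^{\N}$ put
\[
\pi(\sigma)\coloneqq\sum_{k\ge0}A_{\sigma_0}\cdots A_{\sigma_{k-1}}b_{\sigma_k}.
\]
Then $K_\infty=\pi(\M^\N)$ is compact, satisfies $F(K_\infty)=K_\infty$, and lies in every non-empty closed forward invariant set. It contains the fixed point of each mode, and it is the closure of the orbit of any of its points. Moreover, $\co(K_\infty)$ is the only non-empty compact convex set $C$ with $C=\co(F(C))$.
\end{lemma}

\begin{rem}\label{rem:approx}
Given a bound $\max_i\|A_i\|\le\varepsilon<1$, truncating the series computes $R^\star$ to any accuracy. In particular, if $R^\star>1$, a finite computation reveals it. What is at stake below is the exact comparison $R^\star\le1$.\hfill$\triangle$
\end{rem}

\section{UNDECIDABILITY ANALYSIS}
We first study a scalar reachability problem. We then give two constructions in $\R^3$, which use convexity in different ways:
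\begin{itemize}
\item In Subsection~\ref{sub:ball}, a computation is carried by points close to the corners of $\co(K_\infty)$. The corner records the control state, and the direction from the corner records the scalar.
\item In Subsection~\ref{sub:poly}, a computation is carried by the normal vectors of $\co(K_\infty)$.
\end{itemize}

\subsection{Affine automata with one register}
\begin{defn}
An \emph{affine automaton} is a finite directed multigraph with a start node $\ns$ and an accepting node $\na$. Each edge is labelled by a map $t\mapsto\alpha t+d$, with $\alpha,d\in\Q$ and $\alpha>0$. The automaton \emph{accepts} $t_0\in\Z$ if the maps along some path from $\ns$ to $\na$, applied in order, send $t_0$ to $0$.
\end{defn}

Paths may repeat nodes and edges. The automaton cannot inspect its register, so it cannot perform the zero tests of a counter machine when they occur. Instead, it will leave a mark for each test, and later erase the marks in one pass per counter. Checking a run in later passes is an idea used for wreath products in~\cite{LSZ15}, where marks occupy separate cells. Here all marks are added into one number, and we need to exclude accidental cancellations.

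Let $P\coloneqq2\cdot3\cdot5\cdot7$. A \emph{position} is a pair $h=(\tau,c)\in\Z\times\Z^3$. We set
\begin{equation}\label{eq:w}
w(\tau,c)\coloneqq\big(P^{2\tau}\,3^{c_1}5^{c_2}7^{c_3}\big)^3,
\qquad
\mu_j(h)\coloneqq\frac{P^j}{w(h)},\quad j\in\{1,2,3\}.
\end{equation}
The map $w$ is an injective homomorphism into the positive rationals. We call $\mu_j(h)$ the \emph{mark of type $j$ at $h$}. For each prime $p$ dividing $P$,
\begin{equation}\label{eq:type}
v_p(\mu_j(h))\equiv j\pmod 3.
\end{equation}
Hence a mark determines its type and its position.

A \emph{walk} is a finite sequence of positions whose increments have the form $(1,e)$ with $e\in\{-1,0,1\}^3$. A \emph{chain} is a set of marks placed at distinct positions of one walk. Each step of a walk increases $v_p(w(h))$ by at least $3$, and two types differ by at most $2$. Thus, within a chain, a later mark has a strictly smaller valuation at every prime dividing $P$.

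\begin{lemma}\label{lem:rigid}
Let $U$ be a chain. For $j=1,2,3$, let $V_j$ be a chain of marks of type $j$, and put $V\coloneqq V_1\cup V_2\cup V_3$. If $\sum_{u\in U}u=\sum_{u\in V}u$, then $U=V$.
\end{lemma}
\begin{proof}
The sets $U'\coloneqq U\setminus V$ and $V'\coloneqq V\setminus U$ have the same sum. Marks are positive, so if $U\ne V$ both sets are non-empty. Let $u$ be the latest mark of $U'$, and let $j$ be its type.

Fix a prime $p$ dividing $P$. The elements of $U'$ have distinct valuations, so their sum has valuation $v_p(u)$. The elements of $V'$ also have distinct valuations, by the chain property within a type and by~\eqref{eq:type} across types. Therefore
\[
v_p(u)=\min_{u''\in V'}v_p(u'').
\]
By~\eqref{eq:type}, the minimizer has type $j$, so it is the latest mark $u'$ of $V'\cap V_j$. This mark does not depend on $p$. Thus $u$ and $u'$ have the same valuation at all four primes, and $u=u'$. This contradicts $U'\cap V'=\emptyset$.
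\end{proof}

\begin{thm}\label{thm:aut}
There is an affine automaton whose set of accepted integers is undecidable.
\end{thm}
\begin{proof}
Consider the machine with three integer counters given by Lemma~\ref{lem:counter} in Appendix~\ref{app:machines}. We describe an edge by a \emph{displacement} $g\in\Z\times\Z^3$ and a \emph{digit} $d\in\Z$; its label is $t\mapsto w(g)t+d$. Along a path, let $h_k$ be the sum of the first $k$ displacements, $d_k$ the $k$-th digit, and $t_k$ the value of the register. By induction,
\begin{equation}\label{eq:sum}
\frac{t_N}{w(h_N)}=t_0+\sum_{k=1}^N\frac{d_k}{w(h_k)}.
\end{equation}

The automaton consists of the following parts, joined in order by identity edges.
\begin{enumerate}
\item A copy of the control graph of the machine, entered at its initial state $\ns$ and left at its halting state. A transition adding $e$ to the counters has displacement $(1,e)$ and digit $0$. A test of counter $j$ has displacement $(1,0)$ and digit $P^j$.
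\item For $j=1,2,3$, a \emph{free node} followed by a \emph{checking node}. A free node has loops of digit $0$ whose displacements are the standard basis vectors of $\Z^4$ and their opposites. The $j$-th checking node has a loop for every displacement $(1,e)$ with $e\in\{-1,0,1\}^3$ and $e_j=0$, and every digit in $\{0,-P^j\}$.
\item A last free node, which is $\na$.
\end{enumerate}

Given an input $m\in\N$, let $\bar c\coloneqq(m,0,0)$. Consider the walk that starts at $(-m-3,-\bar c)$, makes three steps $(1,0)$, and then makes $m$ steps $(1,(1,0,0))$. We call it the \emph{prefix}; it ends at the origin. It represents three zero counters being tested in turn, after which the input is loaded. We take for $t_0$ the sum of the marks of these three tests:
\[
t_0(m)\coloneqq\sum_{j=1}^3\mu_j(j-3-m,-\bar c)=\sum_{j=1}^3P^j\,w(m+3-j,\bar c)\in\N.
\]
We claim that $t_0(m)$ is accepted if and only if the machine has a halting run from $\bar c$.

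Take a path from $\ns$ to $\na$. Its first part is a sequence of transitions leading to the halting state, whose tests have not been checked. At a position $(\tau,c)$ of this part, the counters equal $c+\bar c$. The marks of its tests, together with the three marks of the prefix, form a chain $U$. The non-zero digits used at the $j$-th checking node give a chain $V_j$ of marks of type $j$, whose positions all have the same coordinate $c_j$. By~\eqref{eq:sum} and Lemma~\ref{lem:rigid}, the path sends $t_0(m)$ to $0$ if and only if
\begin{equation}\label{eq:match}
U=V_1\cup V_2\cup V_3.
\end{equation}

If~\eqref{eq:match} holds, all marks of type $j$ in $U$ have the same coordinate $c_j$. The mark in the prefix shows that this coordinate is $-\bar c_j$. Hence counter $j$ is zero at each of its tests, and the sequence of transitions is a halting run.

Conversely, follow a halting run in the first part. For each $j$, use the free node to return to $(-m-3,-\bar c)$. At the checking node, repeat the steps of the prefix and of the run with $e_j$ replaced by $0$, and use the digit $-P^j$ exactly at the tests of counter $j$. Since that counter is zero at those times, the two walks are then at the same position. This gives~\eqref{eq:match}.
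\end{proof}

\begin{rem}
The last free node allows the total displacement to be reset to zero. So $t_0$ is accepted exactly when the translation $t\mapsto t-t_0$ is the composite label of a path from $\ns$ to $\na$. Membership in a fixed rational subset of upper triangular matrices of $\mathrm{GL}_2(\Q)$ is therefore undecidable; see~\cite{DPS20} for decidable cases. The proof uses the finite control and the nondeterminism, and it makes no claim on deterministic piecewise affine maps of the line.\hfill$\triangle$
\end{rem}

\subsection{First problem: the radius of the attractor}\label{sub:ball}
An affine automaton may expand its register and it restricts the order of its maps, whereas~\eqref{eq:sys} must contract and allows every order. To pass from one to the other, we represent a number $t$ by the ray through the matrix $\gamma(t)$, and a label $t\mapsto\alpha t+d$ by the matrix $G$, where
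\[
\gamma(t)\coloneqq\begin{bmatrix}t^2&t\\t&1\end{bmatrix},\qquad
G\coloneqq\begin{bmatrix}\alpha&d\\0&1\end{bmatrix},\qquad
G\gamma(t)G^\top=\gamma(\alpha t+d).
\]
These rays lie on the boundary of the three-dimensional cone of positive semidefinite matrices. We attach one such cone to each node, in such a way that a mode used out of order sends the state to the interior of a cone.

\begin{lemma}\label{lem:embed}
Given an affine automaton and a rational $\varepsilon\in(0,1)$, one can construct invertible $A_1,\dots,A_M\in\Q^{3\times3}$ with $\|A_i\|\le\varepsilon$, vectors $b_2,\dots,b_M\in\Q^3$, and a computable map $t_0\mapsto b_1$ from $\Z$ to $\Q^3$, such that
\[
K_\infty\subseteq\B\iff t_0\text{ is not accepted}.
\]
The number $M$ is the number of edges plus three.
\end{lemma}
\begin{proof}
Add an identity loop at $\ns$; this does not change the accepted set. Let $G_e$ be the matrix of the edge $e$. Choose $D\in\N$ such that every $DG_e$ has integer entries and $\|G_e\|\le D$.

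\emph{Step 1: the cones.} Assign to the nodes $q$ distinct rational points $p_q$ of the circle $\{x_3=0,\ |x|=1/2\}$, and let $p_\star\coloneqq(0,0,1)$. We call all these points \emph{centers}. The linear form $\phi_q(v)\coloneqq-p_q^\top v$ is positive at $p-p_q$ for every center $p\ne p_q$. Complete it to a rational basis $\phi_q,\psi_q,\chi_q$ of linear forms, and define
\[
Y_q(p_q+v)\coloneqq\begin{bmatrix}\phi_q(v)+\psi_q(v)&\chi_q(v)\\ \chi_q(v)&\phi_q(v)-\psi_q(v)\end{bmatrix}.
\]
This is an affine bijection from $\R^3$ onto the symmetric $2\times2$ matrices. After multiplying $\psi_q$ and $\chi_q$ by a small positive rational, $Y_q$ is positive definite at all centers other than $p_q$. Hence there are rationals $r,\kappa\in(0,1/2]$ such that, for every $q$,
\begin{equation}\label{eq:wrong}
\kappa I\preceq Y_q(x)\preceq\kappa^{-1}I\qquad\text{whenever $|x-p|\le r$ for a center $p\ne p_q$.}
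\end{equation}

\emph{Step 2: the modes.} For rationals $\delta,\lambda>0$, we define one mode for each edge $e:q\to q'$, an input mode and a test mode by
\begin{align*}
Y_{q'}(f_e(x))&=\delta\,G_eY_q(x)G_e^\top,\\
Y_\ns(f_{\rm in}(x))&=\delta\,Y_\ns(x)+\lambda\gamma(t_0),\\
f_{\rm test}(x)&=p_\star+\delta\,(Y_{22},\,Y_{12},\,-Y_{11}),\qquad Y=Y_\na(x).
\end{align*}
Their \emph{targets} are the centers $p_{q'}$, $p_\ns$ and $p_\star$, respectively. Each linear part is $\delta$ times a fixed invertible rational matrix. Let $C\coloneqq2+2\kappa^{-3/2}$. We fix $\delta$ so small that all linear parts have norm at most $\varepsilon$, that
\begin{equation}\label{eq:delta}
\sqrt\delta\,D^3\le\tfrac12,\qquad\delta C^2\le2,
\end{equation}
and that, for $\lambda=0$, each mode sends $2\B$ to within $r/2$ of its target. Given $t_0$, we then compute $\lambda$ so small that $\lambda(1+t_0^2)^2\le1$ and that $f_{\rm in}$ sends $2\B$ to within $r$ of $p_\ns$. Only the affine term of $f_{\rm in}$ depends on $t_0$, and we call it $b_1$.

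The identity loop fixes $p_\ns$. By Lemma~\ref{lem:K}, $K_\infty$ is the closure of the orbit of $p_\ns$. This orbit stays in $2\B$, and after each step the state is within $r$ of the target of the mode just applied.

\emph{Step 3: accepted inputs.} Suppose that a path of length $\ell$ from $\ns$ to $\na$ sends $t_0$ to $0$. Starting at $p_\ns$, apply $f_{\rm in}$ and then the modes of this path. The resulting point $x\in K_\infty$ satisfies $Y_\na(x)=\delta^\ell\lambda\gamma(0)$. Thus
\[
f_{\rm test}(x)=(\delta^{\ell+1}\lambda,\,0,\,1)\in K_\infty\setminus\B.
\]

\emph{Step 4: inputs that are not accepted.} Let $x$ be the image of $p_\ns$ under an arbitrary finite word of modes. Regard $f_{\rm in}$ as a copy of the identity loop, and take the longest final block of the word that forms a path ending at $\na$. Let $q$ be the first node of this path, with $q=\na$ if the block is empty, and let $x'$ be the state just before the block. By maximality, either $x'=p_\ns$ and $q=\ns$, in which case $Y_q(x')=0$, or $x'$ is within $r$ of a center other than $p_q$.

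Expanding the definitions along the block, $Y\coloneqq Y_\na(x)$ is therefore a sum of positive semidefinite terms
\begin{equation}\label{eq:terms}
W=\delta^\ell\,GZG^\top,
\end{equation}
where $G$ is the matrix of a path of length $\ell$ ending at $\na$. The first row $(\alpha,d)$ of $G$ belongs to $D^{-\ell}\Z^2$, with $\alpha>0$, and $\tr W\le\delta^\ell D^{2\ell}\tr Z$. The terms are of two kinds.
\begin{itemize}
\item Each occurrence of $f_{\rm in}$ in the block gives a term with $Z=\lambda\gamma(t_0)$, whose path starts at $\ns$. These terms have distinct lengths $\ell$. As $t_0$ is not accepted, $\alpha t_0+d$ is a non-zero element of $D^{-\ell}\Z$. Since $\tr Z\le\sqrt\lambda$, we obtain from~\eqref{eq:delta}
\begin{equation}\label{eq:kind1}
W_{11}\ge\lambda\delta^\ell D^{-2\ell},\qquad
\tr W\le(\sqrt\delta D^3)^\ell\sqrt{W_{11}}\le2^{-\ell}\sqrt{W_{11}}.
\end{equation}
\item At most one further term has $Z=Y_q(x')$ satisfying~\eqref{eq:wrong}. Then $W_{11}\ge\delta^\ell\kappa\alpha^2$ and $\tr Z\le2/\kappa$, so
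\begin{equation}\label{eq:kind2}
W_{11}\ge\kappa\delta^\ell D^{-2\ell},\qquad
\tr W\le2\kappa^{-3/2}\sqrt{W_{11}}.
\end{equation}
\end{itemize}
Every term satisfies $W_{11}\le Y_{11}$. Summing, we get $\tr Y\le C\sqrt{Y_{11}}$. As $Y\succeq0$,
\[
|f_{\rm test}(x)|^2=1-2\delta Y_{11}+\delta^2\big(Y_{11}^2+Y_{12}^2+Y_{22}^2\big)
\le1-2\delta Y_{11}+\delta^2(\tr Y)^2\le1,
\]
where the last step uses $\delta C^2\le2$. Every other mode sends $x$ to within $r\le1/2$ of a point of norm $1/2$. Hence the orbit of $p_\ns$ lies in $\B$, and so does its closure.
\end{proof}

\begin{thm}\label{thm:ball}
There is $M\in\N$ with the following property. For every $\varepsilon\in(0,1)$ there exist invertible $A_1,\dots,A_M\in\Q^{3\times3}$ with $\|A_i\|\le\varepsilon$, and $b_2,\dots,b_M\in\Q^3$, such that no algorithm decides, given $b_1\in\Q^3$, whether the attractor of~\eqref{eq:sys} satisfies $K_\infty\subseteq\B$.
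\end{thm}
\begin{proof}
Apply Lemma~\ref{lem:embed}, with a positive rational at most $\varepsilon$, to the automaton of Theorem~\ref{thm:aut}.
\end{proof}

A \emph{probabilistic automaton} consists of one stochastic matrix per letter, an initial distribution and a set of accepting states. The acceptance probability of a word is the mass on the accepting states after its matrices have been applied.

\begin{cor}\label{cor:pfa}
There are fixed positive rational stochastic matrices on four states, one accepting state and a rational cutpoint $\xi$, for which the following is undecidable: given a rational initial distribution, is some word accepted with probability at least $\xi$? With five states, the same holds for probability greater than $\xi$.
\end{cor}
\begin{proof}
In the construction for Theorem~\ref{thm:ball}, keep only the edge modes and start from $f_{\rm in}(p_\ns)$. Let $y(x)\coloneqq Y_\na(x)_{11}$, an affine function of $x$. After a word of length $N$, the expansion~\eqref{eq:terms} has exactly one term, with $\ell\le N$. If the word is a path from $\ns$ to $\na$ sending $t_0$ to $0$, then $y=0$. Otherwise, the first inequalities in~\eqref{eq:kind1} and~\eqref{eq:kind2} give
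\[
y\ge\min\{\lambda,\kappa\}\,(\delta D^{-2})^N>0.
\]
Choose a rational simplex containing $2\B$ in its interior, with one facet in a plane $\{y=y_0\}$, $y_0>0$. It does not depend on $\delta$, and for small $\delta$ every mode maps it into its interior. In barycentric coordinates, the modes are then positive stochastic matrices. Let the vertex opposite to that facet be accepting. Its coordinate is a decreasing affine function of $y$, and we let $\xi$ be its value at $y=0$.

For the strict version, add a coordinate $x_4$ that starts at $\min\{\lambda,\kappa\}$ and is multiplied by $\delta D^{-2}$ at each step. Then $y-x_4<0$ exactly when $y=0$. Repeat the argument in $\R^4$, with the function $y-x_4$ and a simplex containing $3\B$.
\end{proof}

\subsection{Second problem: polytopic minimal invariant sets}\label{sub:poly}
Call a sequence $\sigma$ \emph{optimal for} $\theta\in\R^n\setminus\{0\}$ if it maximizes $\theta^\top\pi(\sigma)$. When the matrices are small, the first letter $\sigma_0$ nearly maximizes $\theta^\top b_i$, and the remaining letters are optimal for $A_{\sigma_0}^\top\theta$. Thus the affine terms partition the directions, and the matrices act on the pieces. We use this freedom to simulate a Turing machine. The encoding of machines by planar piecewise affine maps is classical~\cite{Moore90,KCG94}, and it was combined with Hooper's theorem in~\cite{BBKPT01}.

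\begin{lemma}\label{lem:TM}
Given a Turing machine and a rational $\varepsilon\in(0,1)$, one can construct a rational system~\eqref{eq:sys} in $\R^3$, with invertible matrices of norm at most $\varepsilon$, such that:
\begin{enumerate}
\item if the machine is mortal, then $\co(K_\infty)$ is a polytope;
\item if some run visits infinitely many tape cells, then $\co(K_\infty)$ is not a polytope.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Step 1: encoding.} Let the states be $0,\dots,S-1$. Identify the tape symbols with the odd digits $1,3,\dots,\beta-2$ in an odd base $\beta\ge5$. A configuration consists of a state $q$ and two infinite stacks $u,v$. They hold the tape to the left of the head and the rest of the tape, respectively. We encode it by
\[
z=\Big(2q+\sum_{i\ge1}u_i\beta^{-i},\ \sum_{i\ge1}v_i\beta^{-i}\Big).
\]
Divide $[0,2S]\times[0,1]$ into squares of side $1/\beta$, each named by its center $c$. The square containing $z$ is determined by $(q,u_1,v_1)$. Call it \emph{active} if the machine has a move from there; all other squares are \emph{inactive}. Active squares do not touch the boundary of the rectangle. On an active square $c$, the move is an invertible rational affine map $T_c$. It is composed of a change of state, pops $y\mapsto\beta y-d$ and pushes $y\mapsto(y+d)/\beta$.

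A point of a square is \emph{central} if its distance to the boundary of that square is at least $\beta^{-2}$. Every point $z$ as above with digits in $\{1,2,\dots,\beta-2\}$ is central.

Enlarge each active square by $1/(4\beta)$ on each side. We claim that if $z_k$ lies in the enlarged active square $c_k$ and $z_{k+1}=T_{c_k}z_k$ for $0\le k<N$, then the machine has a run of $N$ steps. Indeed, the intervals $J_d\coloneqq[(d-\frac14)/\beta,(d+\frac54)/\beta]$, for tape symbols $d$, are disjoint subsets of $(0,1)$. Define the stack of a real $y$ to be $d$ followed by the stack of $\beta y-d$ if $y\in J_d$, and to be empty if $y$ lies in no $J_d$. Popping $d$ maps $J_d$ onto $[-\frac14,\frac54]$, and pushing $d$ is the inverse map. So these maps act correctly on the stacks of real numbers. The state is also correct, since $2q+[-\frac14,\frac54]$ meets no interval $2q'+J_d$ with $q'\ne q$. Completing the stacks of $z_0$ arbitrarily proves the claim.

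\emph{Step 2: the system.} There is one mode for each square, with $b_c\coloneqq(2c,-|c|^2)$. Then
\[
(z,1)^\top b_c=|z|^2-|z-c|^2,
\]
which is largest for the center nearest to $z$. For $\eta\ge0$, consider the compact sets
\[
N_c^\eta\coloneqq\big\{\theta\ \big|\ |\theta|=1,\ \theta^\top b_c\ge\max\nolimits_{c'}\theta^\top b_{c'}-\eta\big\},
\]
which decrease to $N_c^0$ as $\eta\downarrow0$. If $c$ is active, comparison with its four neighbors shows that each $\theta\in N_c^0$ is a positive multiple of some $(z,1)$ with $z$ in the square $c$. The vectors $b_c$ affinely span $\R^3$, so their mean $\bar b$ satisfies $\theta^\top(b_c-\bar b)>0$ on $N_c^0$, for every $c$. By compactness, there is a rational $\eta>0$ such that:
\begin{enumerate}
\item[(a)] for active $c$, each $\theta\in N_c^\eta$ is a positive multiple of some $(z,1)$ with $z$ in the enlarged square $c$;
\item[(b)] for every $c$, $\theta^\top(b_c-\bar b)>0$ on $N_c^\eta$;
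\item[(c)] if $z$ is central in $c$, the direction of $(z,1)$ lies in no $N_{c'}^\eta$ with $c'\ne c$.
\end{enumerate}

For active $c$, define the invertible matrix $B_c$ by $B_c(z,1)=(T_cz,1)$. Fix an inactive square $c_\star$. For inactive $c$, let $B_c$ be an invertible rational perturbation of the map $\theta\mapsto\big(\theta^\top(b_c-\bar b)\big)(c_\star,1)$. By (b), a small enough perturbation sends $N_c^\eta$ to positive multiples of vectors $(z,1)$ with $z$ central in $c_\star$.

Finally, put $A_c\coloneqq\delta B_c^\top$. Choose the rational $\delta>0$ so small that $\|A_c\|\le\varepsilon$, that $|A_cx|\le\eta/2$ on $K_\infty$, and that the sets $f_c(K_\infty)$ are pairwise disjoint. All choices are effective: $K_\infty$ can be replaced by the ball of radius $\max_c|b_c|/(1-\varepsilon)$, and the conditions are then decidable by Tarski's theorem. As the modes are injective and the sets $f_c(K_\infty)$ are disjoint, $\pi$ is injective.

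\emph{Step 3: optimal sequences.} Let $\sigma$ be optimal for a unit vector $\theta$, and let $\sigma'$ be its shift. From
\[
\theta^\top\pi(\sigma)=\theta^\top b_{\sigma_0}+\delta\,(B_{\sigma_0}\theta)^\top\pi(\sigma'),
\]
we see that $\theta\in N^\eta_{\sigma_0}$ and that $\sigma'$ is optimal for $B_{\sigma_0}\theta$. By (c), every letter after an inactive one equals $c_\star$. By (a) and the claim in Step 1, if the first $N$ letters are active, the machine has a run of $N$ steps.

If the machine is mortal, its runs have bounded length. Only finitely many sequences are then optimal for some direction. The support function of $K_\infty$ is that of a finite set, and Item 1 follows.

Now suppose that a run visits infinitely many cells. For arbitrarily large $N$, choose a visited cell at distance $N$ from the initial head position, and replace its symbol by the digit $2$. Let $z$ encode the result. The points obtained from $z$ follow the run until this digit comes to the top of a stack. This happens after finitely many steps, at least $N-1$, and the current square is then inactive. All these points are central, so by (c) the optimal sequence for $(z,1)$ is unique. Its image under $\pi$ is therefore an extreme point of $\co(K_\infty)$. The active prefixes of these sequences have finite but unbounded lengths. Since $\pi$ is injective, there are infinitely many extreme points, and Item 2 follows.
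\end{proof}

\begin{thm}\label{thm:poly}
Fix $\varepsilon\in(0,1)$. No algorithm decides, given $M$, invertible $A_1,\dots,A_M\in\Q^{3\times3}$ with $\|A_i\|\le\varepsilon$, and $b_1,\dots,b_M\in\Q^3$, whether $\co(K_\infty)$ is a polytope. Moreover, no computable function of these data bounds the number of vertices in the cases where it is a polytope.
\end{thm}
\begin{proof}
Suppose that such an algorithm exists, and apply it to the system of Lemma~\ref{lem:TM}. If the answer is negative, the machine is not mortal. If it is positive, then either the machine is mortal, or it has an infinite run confined to finitely many cells. In the first case, there is $N$ such that no run has $N$ steps. In the second, there is a cycle of configurations on a finite piece of tape. Searching for both witnesses in parallel decides mortality, contradicting Lemma~\ref{lem:hooper}.

By Lemma~\ref{lem:K}, $\co(K_\infty)$ has at most $N$ extreme points if and only if there are $N$ points whose convex hull $C$ satisfies $C=\co(F(C))$. This is a first-order sentence over the reals, and hence decidable. A computable bound on $N$ would thus provide the algorithm just excluded.
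\end{proof}

\section{ILLUSTRATIVE EXAMPLE}
A bound $R^\star\le1$ is usually certified by a forward invariant ellipsoid, polytope or polynomial sublevel set inside $\B$. We describe a small system for which the bound is true and all such certificates fail.

Consider the automaton with two nodes $\ns,\na$, loops $t\mapsto2t$ and $t\mapsto t/2$ at $\ns$, and an edge $t\mapsto t-3$ from $\ns$ to $\na$. It does not accept $t_0=1$, since $3$ is not a power of $2$. Lemma~\ref{lem:embed} gives a system with six modes in $\R^3$ such that $K_\infty\subseteq\B$.

Suppose that $X\subseteq\B$ is non-empty, semialgebraic and forward invariant. Its closure has the same properties, so we may assume that $X$ is closed, and then $K_\infty\subseteq X$. The set
\[
T\coloneqq\{t\in\R\mid Y_\ns(x)=\nu\gamma(t)\text{ for some }x\in X\text{ and }\nu>0\}
\]
is semialgebraic, hence a finite union of points and intervals. It contains $1$, because $f_{\rm in}(p_\ns)\in X$, and it is closed under doubling and halving. Being unbounded above, it contains a half-line, and therefore all of $(0,\infty)$. In particular $3\in T$. Apply to a corresponding point of $X$ the edge from $\ns$ to $\na$, and then $f_{\rm test}$. This produces a point $(\nu\delta^2,0,1)\in X$ outside $\B$, a contradiction.

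\section{Conclusion}
For stable rational switched affine systems in dimension three, neither inclusion of the attractor in a closed ball nor the polytopic character of its convex hull can be decided. The obstruction is present when the model is known exactly and every mode is a strong Euclidean contraction, so it is separate from the difficulties of identification and of computing the JSR. It concerns exact answers only, since approximation to any positive tolerance remains possible (Remark~\ref{rem:approx}). We have not settled either problem in the plane, the strict inequality $R^\star<1$ in dimension three, or the polytope problem for a fixed number of modes.

\appendix
\section{Machine Models}\label{app:machines}
An \emph{integer counter machine} is a finite directed multigraph with an initial and a halting state, acting on a vector $c\in\Z^3$. Each transition either adds a vector of $\{-1,0,1\}^3$ to $c$, or tests one counter. A run may take a test of counter $j$ only when $c_j=0$. The following is a standard form of Minsky's theorem.

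\begin{lemma}\label{lem:counter}
There is an integer counter machine for which it is undecidable, given $m\in\N$, whether some run from the initial state with counters $(m,0,0)$ reaches the halting state.
\end{lemma}
\begin{proof}
By~\cite[Chapter 14]{Min67}, there is a fixed machine with two non-negative counters whose halting from $(m,0)$ is undecidable. Its transitions are increments, zero tests, and decrements allowed only on a positive counter. Add a third counter, and replace each decrement of $c_j$ by the following routine. Subtract $1$ from $c_j$. Move one unit from $c_j$ to $c_3$ any number of times, and test $c_j$. Then move one unit from $c_3$ to $c_j$ any number of times, and test $c_3$. Starting with $c_3=0$, the routine can be completed exactly when $c_j\ge1$, and its net effect is to decrement $c_j$.
\end{proof}

Our Turing machines are deterministic, with one two-sided tape and at least two symbols, and the head moves by one cell at each step. A machine is \emph{mortal} if it halts from every configuration, with arbitrary state and arbitrary infinite tape contents. By compactness of the space of configurations, the runs of a mortal machine have bounded length.

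\begin{lemma}[Hooper~\cite{Hoo66}]\label{lem:hooper}
No algorithm decides whether a given Turing machine is mortal.
\end{lemma}

\end{document}
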